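# Exponential Lower Bounds for Short β-Augmentations of Weighted Matchings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short $\beta$-augmentation adds at most two edges to a matching, and these edges weigh at least $\beta$ times as much as the edges they displace. A linear number of such augmentations can lift any matching to $\frac{2}{3\beta}-\varepsilon$ times the maximum weight. We show that $\frac{2}{3\beta}$ is a sharp threshold for every fixed $\beta>1$. For each fixed ratio strictly between $\frac{2}{3\beta}$ and $1$ there are bipartite graphs of bounded degree with initial matchings from which every sequence of short $\beta$-augmentations needs $2^{\Omega(n)}$ augmentations to reach this ratio, or even to terminate. If $\beta$ and the ratio are rational, deciding whether the ratio can be reached from a given matching is PSPACE-complete.

## 1 Introduction

Let $G=(V,E)$ be a graph with $n$ vertices, $m$ edges and positive edge weights. A *matching* is a set of pairwise disjoint edges. Its *ratio* is its weight divided by the maximum weight of a matching in $G$. A matching of ratio $1$ can be computed in polynomial time, as Edmonds [5] showed.

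Drake and Hougardy [3] reached the ratio $\frac23-\varepsilon$ in linear time by local changes. They insert at most two edges at a time and delete the matching edges that are in the way. A change is accepted only if the inserted weight is at least $\beta$ times the deleted weight, for a constant $\beta>1$. We call such a change a *short $\beta$-augmentation*. Their guarantee tends to $\frac{2}{3\beta}$ as the number of rounds grows. Pettie and Sanders [11] improved the dependence on $\varepsilon$, and Duan and Pettie [4] obtained the ratio $1-\varepsilon$ in linear time by a scaling method that maintains dual variables.

The algorithm of [3] is stopped after a constant number of rounds. We ask what happens if one goes on. How many short $\beta$-augmentations does it take until none is left, and how far beyond $\frac{2}{3\beta}$ can they carry a given matching? Every augmentation multiplies the weight it touches by at least $\beta$, so one might expect rapid convergence, certainly for large $\beta$. We prove that this fails for every $\beta>1$, however the augmentations are chosen. Call a matching *stable* if it has no short $\beta$-augmentation.

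**Main Theorem.** *Let $\beta>1$ and $\frac{2}{3\beta}<\rho<1$ be constants.*

*(a) For infinitely many $n$ there is a weighted bipartite graph on $n$ vertices, of bounded degree, with a matching $M$ that has the following property. A ratio of at least $\rho$ can be reached from $M$ by short $\beta$-augmentations, but every sequence of them that leads from $M$ to such a ratio, or to a stable matching, has length $2^{\Omega(n)}$.*

*(b) If $\beta$ and $\rho$ are rational, it is PSPACE-complete to decide whether short $\beta$-augmentations can lead from a given matching to a ratio of at least $\rho$. This holds even in bipartite graphs.*

The degree bound and the hidden constants may depend on $\beta$ and $\rho$. For rational $\beta$ the weights in (a) can be taken to be integers with $O(n)$ bits. The theorem is best possible in two respects. The ratio $\frac{2}{3\beta}$ can always be reached, and $O(n)$ augmentations suffice for every smaller constant ratio. Moreover, if only one edge may be inserted at a time, every reachable matching is reachable by at most $nm/2$ augmentations. It is essential that the initial matching is prescribed, since from the empty matching one can insert the edges of an optimal matching one by one.

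Lower bounds that hold for every choice of improving moves are known for many local search problems, usually through PLS-completeness [9, 13]. Recent examples are weighted independent sets with 3-swaps [6] and, by a direct construction, the traveling salesman problem with 2-opt moves [7]. These results allow moves with arbitrarily small relative gain. If the gain is instead measured against the value of the whole solution, approximate local optima can be found in polynomial time [10]. A $\beta$-augmentation lies in between, as its gain is measured only against the edges it deletes.

The closest result of this kind that we know is by Skopalik and Vöcking [14]. They showed that congestion games remain PLS-complete, with exponentially long improvement sequences, when a player moves only for an improvement by a prescribed factor. Such a completeness result cannot be expected here, because a maximum weight matching is stable and easy to compute. For matchings, Bonamy et al. [1] proved that it is PSPACE-complete to decide whether two perfect matchings are connected by exchanges along 4-cycles. Their exchanges are unweighted and reversible. Hoefer and Wagner [8] found exponentially long shortest paths to locally stable marriages under general preferences, and polynomial ones when the preferences come from edge weights.

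Our construction makes the augmentations execute a recursive program. Each procedure is a path whose edge weights grow by a factor of about $\beta$, so that matching edges travel along it in one direction. Some of these moves fall just short of the factor $\beta$. They become possible only together with a second edge, which has to claim a specified vertex elsewhere in the graph. In this way a heavy path can be made to wait for a much lighter one. A procedure is called by deleting the heaviest edge of its path, and while it runs it creates a new lightest edge, so that it can be called again. As in [7] and earlier constructions, the exponential length arises because each level runs the level below it twice.

Section 2 fixes the notation. Section 3 contains the two upper bounds mentioned above, both of which follow known arguments. In Section 4 we describe the construction and determine its short $\beta$-augmentations. Section 5 analyzes the resulting sequences and proves the Main Theorem.

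## 2 Preliminaries

Throughout, $\beta>1$ is fixed. We write $w(F)$ for the total weight of an edge set $F$ and $M_{opt}$ for a matching of maximum weight. A vertex is *covered* if it lies in an edge of the current matching $M$, and *free* otherwise.

Let $S\subseteq E\setminus M$ consist of one edge or of two disjoint edges, and let $inc(S)$ be the set of edges of $M$ that meet an edge of $S$. *Augmenting by $S$* replaces $M$ by $(M\setminus inc(S))\cup S$. The *surplus* of $S$ is

$$s(S):=w(S)-\beta\cdot w(inc(S)),$$

and $S$ is a *short $\beta$-augmentation* if $s(S)\ge 0$. In [3] it is required in addition that $S\cup inc(S)$ is an alternating path or cycle, or that the edges of $S$ are adjacent to a common edge. The Main Theorem holds with or without these requirements: the augmentations we perform satisfy them, and we never use them to exclude an augmentation.

We need two facts from complexity theory. First, it is PSPACE-complete to decide whether a quantified Boolean formula

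$$\Phi=Q_Ny_N\,\cdots\,Q_1y_1\;\varphi$$

is true, where $Q_k\in\{\exists,\forall\}$ and $\varphi$ is a conjunction of nonempty clauses [15]. Second, nondeterministic polynomial space equals PSPACE [12].

## 3 Short Sequences of Augmentations

Below the ratio $\frac{2}{3\beta}$ progress is fast. The next lemma is the averaging argument behind the bound $\frac23$ (see [2, 11]) with the factor $\beta$ inserted. We include a proof because the vertex-disjoint form stated in [3, Lemma 1] fails for an alternating 8-cycle with very light matching edges.

**Lemma 1.** *Every stable matching has ratio at least $\frac{2}{3\beta}$. For $0<\varepsilon<\frac12$, a ratio of at least $\frac{2}{3\beta}-\varepsilon$ can be reached from any matching by $O(n\log\frac1\varepsilon)$ short $\beta$-augmentations.*

*Proof.* In each path or cycle of $M\triangle M_{opt}$ list all pairs of consecutive edges of $M_{opt}$. For a 4-cycle list the pair twice. For a path also list its first and its last edge of $M_{opt}$ as singletons, even if they coincide. The list has at most $n$ members. Each edge of $M_{opt}\setminus M$ lies in exactly two members $S$, and each edge of $M\setminus M_{opt}$ lies in at most three of the sets $inc(S)$. Hence the surpluses add up to at least

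$$D:=2w(M_{opt})-3\beta\, w(M).$$

If $D>0$, some member has surplus at least $D/n$, so $M$ is not stable. Augmenting by this member gains at least $D/n$, which leaves $D$ at no more than $1-\frac1n$ times its previous value. Initially $D\le 2w(M_{opt})$, and the second claim follows. □

Augmentations with a single new edge cannot force long sequences. This follows from a pruning argument of Hoefer and Wagner [8].

**Lemma 2.** *If $M'$ can be reached from $M$ by $\beta$-augmentations that add one edge each, then at most $nm/2$ such augmentations suffice.*

*Proof.* Treat different stays of an edge in the matching as different copies. The *successor* of a copy is the copy whose insertion deletes it. A successor is strictly heavier than its predecessor. Mark the initial copies, all their iterated successors, and the final copies. At most $\frac n2(m-1)+\frac n2$ insertions are marked.

Perform only the marked insertions. An unmarked insertion never deletes a marked copy, so at all times the new matching consists of the marked copies in the old one. Therefore each marked insertion is still a $\beta$-augmentation, and the result is $M'$. □

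## 4 The Construction

Fix an odd number $J\ge5$ with $(\beta-1)\beta^{(J-1)/2}\ge1$. Given a formula $\Phi$ as in Section 2, we define a weighted graph $G(\Phi)$. It contains disjoint paths $T_0,\dots,T_N$, called *tracks*. It also contains two auxiliary vertices $p,q$ for each track, and a vertex for each of the $2N$ literals, called the *lock* of the literal.

When a single track is considered, we denote its vertices by $x_0,\dots,x_L$ and its edges by $f_j:=x_{j-1}x_j$. The track has *steps* $j=2,\dots,L$. The purpose of step $j$ is to replace $f_{j-1}$ by $f_j$ in the matching.

A step is either *plain* or has one or more *targets*. To *execute* a plain step $j$ means to augment by $\{f_j\}$. For each target $t$ of step $j$ the graph contains the *side edge* $x_{j-2}t$, whose *base* is $x_{j-2}$. To execute the step with target $t$ means to augment by $\{f_j,\,x_{j-2}t\}$. Step 3 has the target $x_0$, so its second edge is $f_1$. We count $f_1$ as a track edge and not as a side edge.

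The numbered lines of Figure 1 list every step of a track exactly once. The steps in line 8 form the *body* of the track. If the body has $B\ge0$ steps, then $L:=J+15+2B$. The last column is explained below.

| line | step | target | indices of the open vertices afterwards |
|---|---|---|---|
| | *C1 of the caller* | $x_L$ | $4,\ L-1$ |
| 1 | $L-1$ | plain | $4,\ L-3$ |
| 2 | $4$ | $x_{L-3}$ | $2,\ L-3$ |
| 3 | $L-3$ | $x_2$ | $2,\ L-5$ |
| 4 | $L-5$ | $p$ | $2,\ L-7$ |
| 5 | $2$ | plain | $0,\ L-7$ |
| | *C2 of the caller* | $x_0$ | $0,\ L-7,\ L$ |
| 6 | $L-7$ | $x_L$ | $0,\ L-9,\ L$ |
| | *C3 of the caller* | a lock | unchanged |
| 7 | $L-9$ | $x_0$ | $0,\ L-11,\ L$ |
| 8 | $L-11,L-13,\dots,J+6$ | see text | $0,\ J+4,\ L$ |
| 9 | $J+4$ | $x_L$ | $0,\ J+2,\ L$ |
| 10 | $L$ | $x_{J+2}$ | $0,\ J+2,\ L-2$ |
| 11 | $L-2$ | $q$ | $0,\ J+2,\ L-4$ |
| 12 | $J+2$ | plain | $0,\ J,\ L-4$ |
| 13 | $L-4$ | $x_J$ | $0,\ J,\ L-6$ |
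| 14 | $J,J-2,\dots,5$ | $x_{L-6}$ | $0,\ 3,\ L-6$ |
| 15 | $3$ | $x_0$ | $L-6$ |
| 16 | $L-6,L-8,\dots,6$ | plain | $4$ |
| | *C4 of the caller* | $x_4$ | $4$ |

**Fig. 1.** The steps of a track, interleaved with the four steps of a call to it.

The body of $T_0$ has one step for each clause of $\varphi$. The targets of this *clause step* are the locks of the literals in the clause.

For $k\ge1$ the track $T_k$ is the *caller* of $T_{k-1}$. A *call* consists of four consecutive body steps C1, C2, C3, C4 of $T_k$. The steps C1, C2 and C4 have one target each, namely the vertices $x_L$, $x_0$ and $x_4$ of $T_{k-1}$.

- If $Q_k=\exists$, the body of $T_k$ is one call. The targets of C3 are the locks of $y_k$ and $\neg y_k$.
- If $Q_k=\forall$, the body consists of two calls. The only target of C3 is the lock of $y_k$ in the first call and the lock of $\neg y_k$ in the second.

The graph is bipartite. One class consists of the track vertices with odd index and the vertices $q$.

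We assign weights to $T_0,T_1,\dots$ in this order. Go through the non-plain steps of a track $T_k$ in the order of Figure 1, and give each such step $j$ a *toll* $c_j$ and a value

$$g_j:=\beta c_j+1 .$$

The first toll is $c_4:=0$. Every later toll is the value of the preceding non-plain step of $T_k$. For a step C1 it is increased by the weight of the last edge $f_L$ of $T_{k-1}$. The side edges of step $j$ get the weight $g_j$. Finally put $w(f_1):=g_3$ and

$$w(f_j):=\begin{cases}\beta\, w(f_{j-1}) & \text{if step } j \text{ is plain,}\\ \beta\, w(f_{j-1})-1 & \text{otherwise.}\end{cases}$$

Thus every non-plain step satisfies

$$w(f_j)+g_j=\beta\,\bigl(w(f_{j-1})+c_j\bigr).\tag{1}$$

Call the side edges in line 14 *heavy* and all other side edges *light*. Each value exceeds $\beta$ times the preceding one, and lines 14 and 15 contain $(J-1)/2$ steps. By the choice of $J$,

$$1\le w(h)<(\beta-1)\,w(f_1)\quad\text{for every light side edge } h \text{ of the track.}\tag{2}$$

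In particular $(\beta-1)w(f_1)>1$, and so

$$w(h)<w(f_1)<w(f_2)<\dots<w(f_L)\quad\text{for every side edge } h \text{ of the track.}\tag{3}$$

Let $M$ be a matching of $G(\Phi)$. A track vertex is *closed* if it is covered by a track edge, or if it is the last vertex $x_L$ and is covered by the side edge of a step C1. Otherwise it is *open*. We call $M$ *regular* if every track satisfies the following conditions.

**(R1)** The vertex $x_1$ is closed. Distinct open vertices $x_i,x_j$ satisfy $|i-j|\ge5$, unless they are $x_0$ and $x_3$.

**(R2)** If the base of a side edge $h$ is open, then $M$ contains a side edge of the same step, or $h$ is light and its target is a vertex $x_t$ of the same track with $f_t\in M$.

Step $j$ is *ready* if $x_j$ is open. In a regular matching this implies $f_{j-1}\in M$, by (R1). A plain step $j$ is *executable* if $x_j$ is free. A non-plain step $j$ is *executable with target $t$* if it is ready and the edges of $M$ that cover $x_j$ or $t$ have total weight at most $c_j$.

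**Lemma 3.** *Let $M$ be regular. Executing an executable step is a short $\beta$-augmentation. Conversely, every short $\beta$-augmentation of $M$ has the same effect as executing one or two steps, each of which is executable at its turn.*

*Proof.* The first claim follows from (1) and the weights of the plain steps. For the converse we assign to each edge $h\notin M$ an adjacent edge of $M$, its *blocker*.

1. If $h=f_j$ and $x_j$ is open, the blocker is $f_{j-1}$.
2. If $h=f_j$ and $x_j$ is closed, it is the edge covering $x_j$. This is $f_{j+1}$ or the side edge of a step C1.
3. If $h$ is a side edge whose base is closed or is covered by a side edge of the same step, it is the edge covering the base.
4. For any other side edge it is the edge $f_t$ provided by (R2).

In cases 2 to 4 the blocker weighs at least as much as $h$, by (3) and the toll of C1. In case 1 we have $w(h)\le\beta w(f_{j-1})$, with equality only if step $j$ is plain.

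Let $s(S)\ge0$. Suppose first that $S$ is a single edge or that its edges have different blockers. Then each edge of $S$ is an edge $f_j$ of a ready plain step, and $inc(S)$ contains nothing but the blockers. These are track edges and cannot cover an open vertex. Hence $x_j$ is free for each $f_j\in S$, and $S$ consists of executable plain steps.

Now suppose that the two edges of $S$ have the same blocker. They are disjoint, so they meet it at different ends. The blocker is not a side edge: a side edge blocks at its base only if its step has several targets, and at its target only if its step is a C1, which has one target. So the blocker is a track edge $f_i$. Write $S=\{h,h'\}$ with $x_i\in h$ and $x_{i-1}\in h'$. By the definition of blockers,

- $h$ is $f_{i+1}$ with $x_{i+1}$ open, or a side edge of the same track;
- $h'$ is $f_{i-1}$, or a side edge of step $i+1$.

In particular $w(h')<w(f_i)$.

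Let $h=f_{i+1}$. If $h'$ is a side edge or $i=2$, then augmenting by $S$ executes step $i+1$. By (1), the inequality $s(S)\ge0$ says that this step is executable with the target used. Otherwise $h'=f_{i-1}$ and $i\ge3$. Then $x_{i-2}$ is closed by (R1), so $f_{i-2}\in inc(S)$. We have $w(f_{i+1})\le\beta w(f_i)$ and $w(f_{i-1})\le\beta w(f_{i-2})$. Thus $s(S)\ge0$ forces the steps $i+1$ and $i-1$ to be plain and $x_{i+1}$ to be free. These two steps are executable one after the other.

It remains to exclude that $h$ is a side edge. If $h$ or $h'$ is a light side edge, then (2) and (3) give

$$w(S)<(\beta-1)w(f_1)+w(f_i)\le\beta\, w(f_i),$$

a contradiction. So $h$ is heavy, has base $x_i$ and belongs to step $i+2$. The heavy side edges of a track share a vertex, hence $h'=f_{i-1}$. The vertex $x_{i-2}$ is either $x_1$ or the base of the heavy side edge of step $i$. By (R1) and (R2) it is covered by a track edge or by that side edge. In both cases the covering edge is heavier than $h$, differs from $f_i$ and lies in $inc(S)$. Therefore $w(S)<w(inc(S))$, again a contradiction. □

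## 5 Long Sequences of Augmentations

A track is *idle* if the matching contains its edges $f_1,f_3,f_6,f_8,\dots,f_L$ and none of its side edges. Its only open vertex is then $x_4$. In the initial matching $M_0$ the tracks $T_0,\dots,T_{N-1}$ are idle. From $T_N$ it contains the edges

$$f_2,f_4,\dots,f_{L-12},\qquad f_{L-9},f_{L-7},\dots,f_{L-1},\qquad x_{L-11}x_0 .$$

This is the state after line 7 of Figure 1.

A sequence of steps starting from $M_0$ is *admissible* if, as far as it goes, it obeys the following rules.

- The track $T_N$ goes through lines 8 to 16 in order.
- Every call is carried out by going through all of Figure 1 for the called track. Here line 6 and C3 may be interchanged.
- A clause step uses a lock that is not covered by the side edge of a step C3.

The sequence is *complete* if $T_N$ has finished line 16.

**Lemma 4.** *After an admissible sequence the matching is regular. The executable steps, with their possible targets, are exactly those that continue the sequence admissibly.*

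*Proof.* We follow the sequence by induction.

*Every admissible continuation is executable.* Each non-plain step $j$, except the one in line 2, deletes the preceding side edge of its track. In lines 3 and 10 and in the first step of line 14 this edge joins $x_j$ to the target. In all other cases its base is $x_j$. Thus the matching contains at most one side edge of each track, and a target is held only until the next non-plain step of that track.

For the plain steps $j$ in lines 1, 5, 12 and 16, the vertex $x_j$ has been freed by the step just before. In line 2 the target has been freed by line 1, and $x_4$ is free because the current side edge of the caller is that of C1. In lines 3, 10 and 14 the target is covered by the preceding side edge. The target of C1 is covered by the edge $f_L$ of an idle track. The remaining steps, apart from clause steps, have free targets:

- The vertices $p$ and $q$ have no other edges.
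- The targets of C2, line 6, line 7, line 9, line 13 and C4 have been freed by line 5, C2, C3, line 7, line 12 and line 16, respectively.
- The target of line 15 has been freed by the step following line 7.
- The targets of C3 could otherwise be held only by $T_0$, which holds a lock only between its first body step and line 9.

The lock used by an admissible clause step is free or is covered by the preceding side edge of $T_0$. So for every non-plain step the edges at $x_j$ and at the target are exactly those counted in its toll.

*The matching stays regular.* By the above, a step $j\ne3$ closes $x_j$ and opens $x_{j-2}$, while step 3 closes $x_3$ and $x_0$. In the called track C1 opens $x_{L-1}$ and C2 opens $x_L$. No other vertex changes between open and closed. This gives the last column of Figure 1, and with $J\ge5$ and $L\ge J+15$ it gives (R1).

A base can be open without a side edge of its step only for the steps in lines 2, 9 and 13. Their side edges are light. They are deleted by the next step, which covers their targets by $f_{L-3}$, $f_L$ and $f_J$, respectively. These edges are still present when the bases are closed in line 5, in line 12 and at the start of line 16. This proves (R2).

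*Nothing else is executable.* By the last column of Figure 1, only the following steps can be ready before their turn.

| step | obstacle | lasts until |
|---|---|---|
| $2$ | $x_2$ is covered | line 4 |
| $J+2$ | $x_{J+2}$ is covered | line 11 |
| $L-6$ | $x_{L-6}$ is covered | line 15 |
| $4$ | target $x_{L-3}$ is closed | line 1 |
| $L-3$ | target $x_2$ is closed | line 2 |
| $L-7$ | target $x_L$ is closed | C2 |
| $L$ | target $x_{J+2}$ is closed | line 9 |
| $L-4$ | target $x_J$ is closed | line 12 |
| $J$ | target $x_{L-6}$ is closed | line 13 |
| $L-9$ | target $x_0$ is held by the caller | C3 |
| C2 | target $x_0$ is covered by $f_1$ | line 5 |
| C4 | target $x_4$ is covered by $f_4$ or $f_5$ | end of line 16 |

Each obstacle lasts until the step becomes an admissible continuation. The first three steps are plain and need a free vertex. For the next six, the edge at the target weighs at least $w(f_1)$, which exceeds the toll by (3). For the last three, the preceding side edge at $x_j$ already uses up the toll, so any further edge at the target is too much. The same reason excludes a clause step with a lock held by a step C3. □

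**Lemma 5.** *A complete admissible sequence exists if and only if $\Phi$ is true.*

*Proof.* A called track enters its body only after C3, and it leaves the body before C4. So while $T_k$ is in its body, every track $T_l$ with $l>k$ holds one fixed lock of $y_l$ or $\neg y_l$. Declare the literal of this lock false. This assigns truth values to $y_{k+1},\dots,y_N$.

We claim that the body of $T_k$ can be completed if and only if $Q_ky_k\cdots Q_1y_1\,\varphi$ is true under this assignment. For $k=0$ this holds because a clause step is admissible exactly with the lock of a true literal. For $k\ge1$ a call can be completed if and only if the body of $T_{k-1}$ can. An existential track makes one call with a value of its choice, and a universal track makes a call for each value. The claim follows by induction, and the case $k=N$ is the lemma. □

We next turn the completion of the sequence into a jump of the ratio. Let $v_0$ be the vertex $x_4$ of $T_N$. After an admissible sequence, $v_0$ is free if and only if the sequence is complete.

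For an integer $r\ge2$ let $U$ be the maximum of $r$ and the total edge weight of $G(\Phi)$. Attach to $v_0$ a path with $2r$ new vertices, whose edges, starting at $v_0$, are $o_1,e_1,o_2,e_2,\dots,o_r,e_r$. Put

$$w(e_1):=4U,\qquad w(e_j):=2U\ \ (j\ge2),$$

$$w(o_1):=w(o_2):=3\beta U,\qquad w(o_j):=3\beta U-1\ \ (j\ge3).$$

Call the resulting bipartite graph $G_r(\Phi)$, and let $M:=M_0\cup\{e_1,\dots,e_r\}$.

**Theorem 1.** *Every sequence of short $\beta$-augmentations from $M$ in $G_r(\Phi)$ executes an admissible sequence, at most two steps at a time, for as long as the latter is incomplete. During this time the ratio is at most $\frac{2r+3}{3\beta r-1}$. Every admissible sequence can be executed in this way, and after a complete one a ratio of at least $\frac{3\beta r-1}{3\beta r+2}$ can be reached.*

*Proof.* Suppose that $v_0$ is covered and that all edges $e_j$ are in the matching. Let $S$ contain an edge $o_j$. If it contains only one such edge, then $w(S)\le3\beta U+U<4\beta U$ and $w(inc(S))\ge4U$. If it contains two, then $w(S)\le6\beta U$ and $w(inc(S))\ge6U$. The first of these two inequalities is strict unless $S=\{o_1,o_2\}$. In that case the second is strict, because of the edge at $v_0$. Hence $s(S)<0$ in all cases. So only augmentations inside $G(\Phi)$ are possible, and these are described by Lemmas 3 and 4.

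During this time the matching weighs at most $(2r+3)U$. The edges $o_1,\dots,o_r$ form a matching of weight at least $(3\beta r-1)U$. This gives the first bound on the ratio.

Once $v_0$ is free, $\{o_1,o_2\}$ has surplus $0$. After this augmentation the edges $o_3,\dots,o_r$ can be inserted one at a time, since $o_j$ then deletes only $e_j$. The resulting matching weighs at least $(3\beta r-1)U$. Any matching contains at most one of $o_j$ and $e_j$ for each $j$, so $w(M_{opt})\le(3\beta r+2)U$. This gives the second bound. □

The Main Theorem follows by choosing $r$ and $\Phi$.

*Proof of the Main Theorem.* Since $\frac{2}{3\beta}<\rho<1$, there is a constant $r\ge2$ with

$$\frac{2r+3}{3\beta r-1}<\rho\le\frac{3\beta r-1}{3\beta r+2}.$$

By Theorem 1 and Lemma 5, a ratio of at least $\rho$ can be reached from $M$ in $G_r(\Phi)$ if and only if $\Phi$ is true, and only by way of a complete admissible sequence.

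(a) Let $\Phi$ have $N$ universal quantifiers and no clauses, so that it is true. Each track has at most eight body steps. Hence $G_r(\Phi)$ has bounded degree and $n=\Theta(N)$ vertices. An incomplete admissible sequence can always be continued, so by Lemmas 3 and 4 it does not end in a stable matching. Thus a complete sequence must be executed both to reach the ratio $\rho$ and to reach a stable matching. Such a sequence calls $T_0$ exactly $2^N$ times, and each call takes more than two steps. It therefore requires at least $2^N$ augmentations.

(b) The weights of $G(\Phi)$ arise from $O(n)$ operations, each of which multiplies a sum of at most two earlier weights by $\beta$ and adds $0$ or $\pm1$. For rational $\beta$, multiplication by a suitable power of its denominator therefore turns all weights of $G_r(\Phi)$ into integers with $O(n)$ bits. This changes neither the ratios nor the short $\beta$-augmentations. So the instance can be computed from $\Phi$ in polynomial time, and the problem is PSPACE-hard. It lies in PSPACE because one can compute $w(M_{opt})$ and then guess the augmentations one after another, storing only the current matching. □

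## References

1. M. Bonamy, N. Bousquet, M. Heinrich, T. Ito, Y. Kobayashi, A. Mary, M. Mühlenthaler, K. Wasa, The Perfect Matching Reconfiguration Problem, MFCS 2019, arXiv:1904.06184
2. D.E. Drake, S. Hougardy, Linear Time Local Improvements for Weighted Matchings in Graphs, WEA 2003, LNCS 2647, 107–119
3. D.E. Drake, S. Hougardy, Improved Linear Time Approximation Algorithms for Weighted Matchings, APPROX 2003, LNCS 2764, 14–23
4. R. Duan, S. Pettie, Linear-Time Approximation for Maximum Weight Matching, Journal of the ACM 61 (2014), Article 1
5. J. Edmonds, Maximum matching and a polyhedron with 0,1-vertices, J. Res. Nat. Bur. Standards 69B (1965), 125–130
6. R. Ganian, H.P. Hoang, C. Komusiewicz, N. Morawietz, A Parameterized-Complexity Framework for Finding Local Optima, ITCS 2026, arXiv:2601.00560
7. S. Heimann, H.P. Hoang, S. Hougardy, Closing All-Exp Gaps in Local Search for the Traveling Salesman Problem and Maximum Constraint Assignment, arXiv:2610.31513, 2026
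8. M. Hoefer, L. Wagner, Locally Stable Marriage with Strict Preferences, arXiv:1207.1265
9. D.S. Johnson, C.H. Papadimitriou, M. Yannakakis, How Easy Is Local Search?, Journal of Computer and System Sciences 37 (1988), 79–100
10. J.B. Orlin, A.P. Punnen, A.S. Schulz, Approximate Local Search in Combinatorial Optimization, SIAM Journal on Computing 33 (2004), 1201–1214
11. S. Pettie, P. Sanders, A simpler linear time $2/3-\varepsilon$ approximation for maximum weight matching, Information Processing Letters 91 (2004), 271–276
12. W.J. Savitch, Relationships between nondeterministic and deterministic tape complexities, Journal of Computer and System Sciences 4 (1970), 177–192
13. A.A. Schäffer, M. Yannakakis, Simple Local Search Problems That Are Hard to Solve, SIAM Journal on Computing 20 (1991), 56–87
14. A. Skopalik, B. Vöcking, Inapproximability of Pure Nash Equilibria, STOC 2008, 355–364
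15. L.J. Stockmeyer, A.R. Meyer, Word Problems Requiring Exponential Time, STOC 1973, 1–9
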